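\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\allowdisplaybreaks

\begin{document}

\title{An invariance principle for a nearly maximal number of\\ partial sample eigenvalues of covariance operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural break tests for the spectrum of a functional time series rest on a theorem of Aue, Rice and S\"onmez, by which a fixed number of partial sample eigenvalues converge jointly to a Brownian motion. This paper extends the theorem to a number $d$ of eigenvalues that grows with the sample size $n$, and finds the largest possible exponent of growth. The approximation holds on the relative scale, uniformly over the eigenvalues and the partial samples, at a polynomial rate. Neither the curves nor their scores need be independent. Given enough moments and sufficiently weak dependence, $d$ may reach $n^{1/2-\epsilon}$ for polynomially decaying spectra and $n^{1/(2-\omega)-\epsilon}$ for the spectra $\exp(-k^\omega)$, $0<\omega\le1$. None of these exponents can be increased. Beyond $d=\sqrt n$ a deterministic drift dominates the random fluctuations. It is shown to lie in a known finite-dimensional space, which leads to a break test that requires neither bias estimates nor eigenfunctions.
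\end{abstract}

\section{Introduction}\label{sec:intro}

The eigenvalues of a covariance operator describe how the variation of a random curve is divided among its principal components. When curves are recorded over time, this division may change. Such a change can be found by computing the eigenvalues from the first $\lfloor nx\rfloor$ of the $n$ observations and following them as $x$ increases.

Aue et al.\ (2020, Theorem 2.1) supplied the limit theory for this approach. For weakly dependent curves with more than four moments, they showed that a fixed number $d$ of simple partial sample eigenvalues converge, after centering and scaling, to a $d$-dimensional Brownian motion. In applications $d$ need not be small: their own example has $d=10$ and $n=115$. Moreover, no fixed $d$ can reveal every change in the spectrum. It is therefore natural to ask how many eigenvalues the invariance principle can accommodate.

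In this paper, the answer is given in terms of the maximum $w_j$ and the sum $r_j$ of the ratios $\lambda_k/|\lambda_j-\lambda_k|$, $k\ne j$. The first $d$ eigenvalue processes can be coupled simultaneously with a Brownian motion if $w_jr_j=O(n^\kappa)$ for $j\le d$. Some $\kappa>0$ is admissible under the moment order and dependence rate of Aue et al.\ (2020), so that their theorem is recovered with a rate of convergence. Any $\kappa<1$ is admissible if the moment order and the dependence rate are large enough. Conversely, for polynomial, stretched exponential and exponential spectra, the approximation can fail under every deterministic centering once $w_dr_d/n\to\infty$. The usual centering has to be corrected by a drift of order $r_j/n$. This drift depends on the law of the time series in a complicated way, but it is always a linear combination of $x,1,x^{-1},\ldots,x^{1-K}$ for an explicit $K$, and so it can be projected out.

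Earlier results on partial sample eigenvalues concern a fixed number of them. These include Kao et al.\ (2018) for vector time series, Dette and Kutta (2021) for relevant changes in functional time series, and D\"ornemann and Paul (2024) for high-dimensional spiked models. For the full sample, Jirak (2016) and Jirak and Wahl (2023) obtained linear expansions of eigenvalues with growing index under serial dependence. Their conditions keep the relative rank, which is equivalent to $r_j$, below $\sqrt n$. Since $r_j\ge j$, this restricts the index to $j\lesssim\sqrt n$. Results past this barrier have been obtained for independent observations. Wahl (2019) showed that the perturbation series still converges there, although its linear term is no longer accurate. Diaconu (2023), following Cai et al.\ (2020), proved central limit theorems with corrected centering for a separated spike among many, in models with independent coordinates. Dinh et al.\ (2026) treated a bounded number of leading eigenvalues when the effective rank is $o(n)$. None of these full sample results gives an approximation that is uniform in $x$, or one that passes the barrier for a time series.

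Several ideas are borrowed. The weighted norm used for the perturbation expansion is essentially that of Wahl (2019). Koltchinskii and Lounici (2016) observed, for spectral projectors of Gaussian data, that the nonlinear part of such an expansion can be much closer to its mean than to zero. Here this is established for time series by a leave-out argument. Removing a bias that is polynomial in the reciprocal sample size is the principle of the generalized jackknife; see Schucany et al.\ (1971) and, for covariance operators, Koltchinskii (2022). The Gaussian coupling is an adaptation of the martingale embedding method of Eldan et al.\ (2020) and serves only as a tool.

Section~\ref{main} contains the assumptions, the invariance principle and its converse. Section~\ref{change-sec} applies them to break detection, and Section~\ref{sec:conc} lists what remains open. Proofs are given in Appendices~\ref{proofs} and~\ref{proofs2}. Below, $\|\cdot\|$ is a Hilbert space norm or the operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm and $|\cdot|_\infty$ the maximum norm on $\R^d$. Further, $\|Z\|_q=(\E[\|Z\|^q])^{1/q}$ and $(u\otimes v)h=\langle v,h\rangle u$.

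\section{Framework}\label{main}

Consider observations
\begin{equation}\label{model}
X_i=\mu+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $(\varepsilon_i)$ is a centered, stationary and square-integrable sequence in $L^2([0,1])$. Its law and the integer $d$ may both depend on $n$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $c=\E[\varepsilon_0\otimes\varepsilon_0]$, with orthonormal eigenfunctions $\varphi_k$. The errors lie almost surely in the closed span $H$ of the $\varphi_k$, and their standardized scores are $\eta_{i,k}=\lambda_k^{-1/2}\langle\varepsilon_i,\varphi_k\rangle$. Write $\hat\lambda_j(x)$ for the $j$th largest eigenvalue of
\[
\hat c_x=\frac1n\sum_{i=1}^{\lfloor nx\rfloor}(X_i-\bar X)\otimes(X_i-\bar X),\qquad \bar X=\frac1n\sum_{i=1}^nX_i .
\]
As in Aue et al.\ (2020), $\lambda_1,\ldots,\lambda_d$ are taken to be simple, and $x$ ranges over $[\delta,1]$ for a fixed $\delta\in(0,1)$. For $j\le d$, define the operator $A_j$ on $H$ by $A_j\varphi_j=\lambda_j^{-1/2}\varphi_j$ and $A_j\varphi_k=|\lambda_j-\lambda_k|^{-1/2}\varphi_k$ for $k\ne j$. It is bounded and has a bounded inverse. The norm and the trace of the covariance operator of $A_j\varepsilon_0$ are
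\[
w_j=\max\Big\{1,\max_{k\ne j}\frac{\lambda_k}{|\lambda_j-\lambda_k|}\Big\}
\qquad\mbox{and}\qquad
r_j=1+\sum_{k\ne j}\frac{\lambda_k}{|\lambda_j-\lambda_k|}.
\]
Note that $r_j\ge\max\{j,w_j\}$. The constants in the next two assumptions do not depend on $n$.

\begin{assumption}\label{edep}
(a) The errors are Bernoulli shifts, $\varepsilon_i=g(\epsilon_i,\epsilon_{i-1},\ldots)$, with $g$ measurable and $(\epsilon_i)$ independent and identically distributed (iid).

(b) Let $\varepsilon_{0,\ell}$ arise from $\varepsilon_0$ by replacing $(\epsilon_i\colon i\le-\ell)$ with an independent copy, and set $\Delta_{j,\ell}=A_j(\varepsilon_0-\varepsilon_{0,\ell})$. There are $p>4$, $\nu>1/2$ and $C_0$ such that, for $j\le d$ and $\ell\ge0$,
\[
\|\langle\Delta_{j,\ell},\varphi_j\rangle\|_p+\frac{1}{\sqrt{w_j}}\sup_{\|u\|=1}\|\langle\Delta_{j,\ell},u\rangle\|_p+\frac{1}{\sqrt{r_j}}\|\Delta_{j,\ell}\|_p\le C_0(1+\ell)^{-\nu}.
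\]
\end{assumption}

Part (b) is a scale-free form of the $L^p$-$m$-approximability of H\"ormann and Kokoszka (2010). By Minkowski's inequality, it holds for every $d$ if
\begin{equation}\label{equiv}
\|\langle\varepsilon_0-\varepsilon_{0,\ell},u\rangle\|_p\le C(1+\ell)^{-\nu}\langle u,cu\rangle^{1/2},\qquad u\in H,\ \ell\ge0.
\end{equation}
For example, let the score sequence be $\sum_{h\ge0}\Psi_h\zeta_{i-h}$, where the $\zeta_i$ are iid with independent, centered and $L^p$-bounded coordinates. Then \eqref{equiv} holds if $\sum_{h\ge\ell}\|\Psi_h\|^2\le C(1+\ell)^{-2\nu}$. It also holds for iid Gaussian scale mixtures with a fixed mixing variable in $L^p$, for which the scores are dependent.

\begin{assumption}\label{d-lam}
It holds that $\max_{j\le d}w_jr_j\le C_0n^\kappa$, where
\[
0<\kappa<\kappa_0(p,\nu)=\frac{1-4/p}{1+8/p+9/(2\nu-1)} .
\]
\end{assumption}

The bound $\kappa_0(p,\nu)$ is always positive, and it tends to one as $p,\nu\to\infty$. Define
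\[
\Sigma_d(j,j')=\sum_{i=-\infty}^\infty\Cov(\eta_{0,j}^2,\eta_{i,j'}^2),\qquad
\beta_j=\sum_{k\ne j}\frac{\lambda_k}{\lambda_j-\lambda_k}\sum_{i=-\infty}^\infty\E[\eta_{0,j}\eta_{0,k}\eta_{i,j}\eta_{i,k}],
\]
and let $\mathcal P_K$ be the linear span of the functions $x,1,x^{-1},\ldots,x^{1-K}$. The main result is as follows.

\begin{theorem}\label{thm-joint}
Suppose that model \eqref{model} and Assumptions \ref{edep} and \ref{d-lam} hold, and fix an integer $K\ge3/(2-2\kappa)$. Then there is $\gamma>0$ with the following property. For each $n$ there are deterministic $\psi_1,\ldots,\psi_d\in\mathcal P_K$ and, on an extension of the probability space, a Brownian motion $(W_1,\ldots,W_d)$ with covariance matrix $\Sigma_d$ such that
\begin{equation}\label{approx}
\max_{1\le j\le d}\ \sup_{\delta\le x\le1}\bigg|\sqrt n\bigg(\frac{\hat\lambda_j(x)}{\lambda_j}-x-\psi_j(x)\bigg)-W_j(x)\bigg|=O_P(n^{-\gamma}).
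\end{equation}
Moreover, $\Sigma_d(j,j)\le C$, $|\beta_j|\le Cr_j$ and
\begin{equation}\label{drift}
\sup_{\delta\le x\le1}\Big|\psi_j(x)-\frac{\beta_j}{n}\Big|\le Cn^{-\gamma}\Big(\frac{r_j}{n}+\frac1{\sqrt n}\Big),\qquad j=1,\ldots,d.
\end{equation}
All bounds depend on the model only through $p$, $\nu$, $\kappa$ and $C_0$.
\end{theorem}

When the relative ranks are small the drift is negligible, and the original centering applies.

\begin{cor}\label{cor}
(a) If in addition $\max_{j\le d}r_j=o(\sqrt n)$, then \eqref{approx} holds with $\psi_j=0$ and error $o_P(1)$.

(b) Let $d$ and the Bernoulli shift $(\varepsilon_i)$ be fixed. Suppose that, for some $p>4$, the sequence $\|\varepsilon_0-\varepsilon_{0,\ell}\|_p$, $\ell\ge0$, is summable, or merely bounded by $C(1+\ell)^{-\nu}$ with $\nu>1/2$. Then \eqref{approx} holds with $\psi_j=0$.
\end{cor}

After multiplying the $j$th coordinate by $\lambda_j$, part (b) gives Theorem 2.1 of Aue et al.\ (2020), now with a rate. To see how large $d$ can be, consider the spectra
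\begin{itemize}
\item[(P)] $\lambda_k=k^{-\omega}$ with $\omega>1$, for which $w_j\asymp j$ and $r_j\asymp j\log(j+1)$;
\item[(E)] $\lambda_k=\exp(-k^\omega)$ with $0<\omega\le1$, for which $w_j\asymp j^{1-\omega}$ and $r_j\sim j$.
\end{itemize}
The last relation follows from the elementary estimate
\begin{equation}\label{sumE}
\sum_{k\ne j}\frac{1}{\exp(|k^\omega-j^\omega|)-1}=O\big(j^{1-\omega}\log(j+1)\big).
\end{equation}
For every $\epsilon>0$ and sufficiently large $p$ and $\nu$, Theorem~\ref{thm-joint} thus covers $d\le n^{1/2-\epsilon}$ under (P) and $d\le n^{1/(2-\omega)-\epsilon}$ under (E). Exponential decay permits $d=n^{1-\epsilon}$.

The drift cannot be omitted in this range. For iid Gaussian curves, $\beta_j=\sum_{k\ne j}\lambda_k/(\lambda_j-\lambda_k)$ is the bias coefficient of Lawley (1956), and $\beta_j\sim-j$ under (E). The cumulative sum process $\sqrt n(\hat\lambda_j(x)-x\hat\lambda_j(1))/\lambda_j$ then contains the term $-(1-x)j/\sqrt n$. It diverges for $j\gg\sqrt n$ although there is no break. The next result shows that the exponents just obtained are the best possible.

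\begin{theorem}\label{thm-opt}
Let $(\lambda_k)$ be of type (P) or (E), and let $w_dr_d/n\to\infty$. Then there are iid curves with this spectrum, satisfying \eqref{equiv} uniformly in $n$ for all $p$ and $\nu$, such that
\begin{equation}\label{fail}
\max_{1\le k\le d}\bigg|\sqrt n\,\frac{\hat\lambda_k(1)-\mu_k}{\lambda_k}-G_k\bigg|=o_P(1)
\end{equation}
fails for every choice of constants $\mu_k=\mu_{k,n}$ and every coupling with a vector $(G_1,\ldots,G_d)\sim N(0,\Sigma_d)$.
\end{theorem}

Under (P), the sample eigenvalues become too crowded to carry Gaussian fluctuations and stay ordered. Under (E) with $\omega<1$, they can drift at different speeds and overtake each other. This is why the product of $r_j$, which governs the drift, and $w_j$, which governs the spacing, is decisive.

\section{Structural breaks in the covariance operator}\label{change-sec}

\subsection{Testing for structural breaks in the spectrum}

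The null hypothesis $H_0$ is that of stationarity, in the form of Assumption~\ref{edep}. Let $\Pi$ be the orthogonal projection of $L^2([\delta,1])$ onto $\mathcal P_K$. The residual path $\hat\pi_j=\hat\lambda_j-\Pi\hat\lambda_j$ is free of both the trend $\lambda_jx$ and the drift, and its scale can be estimated from its own increments. With $h=\lceil\log^4n\rceil$ and $x_i=\delta+(1-\delta)i/h$, set
\[
\hat s_j^2=\frac1{1-\delta}\sum_{i=1}^h\big(\hat\pi_j(x_i)-\hat\pi_j(x_{i-1})\big)^2,\qquad
I_n=\max_{1\le j\le d}\ \sup_{\delta\le x\le1}\frac{|\hat\pi_j(x)|}{\hat s_j},
\]
where $0/0=0$. Let $F$ be the distribution function of $\sup_{\delta\le x\le1}|(W-\Pi W)(x)|$ for a standard Brownian motion $W$. It depends only on $\delta$ and $K$. For $\alpha\in(0,1)$, define $q_d$ by $F(q_d)^d=1-\alpha$.

\begin{theorem}\label{thm-level}
If the conditions of Theorem~\ref{thm-joint} hold and $\min_{j\le d}\Sigma_d(j,j)$ is bounded away from zero, then $\limsup_{n\to\infty}\PP(I_n>q_d)\le\alpha$. If $\Sigma_d$ is diagonal, then $\PP(I_n>q_d)\to\alpha$.
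\end{theorem}

\subsection{Consistency of the test statistic}

Since $d$ may grow, a break need not affect a prescribed set of eigenvalues in order to be found. The alternative $H_A$ is specified as follows.

\begin{assumption}\label{alt-as}
For some $\tau\in(\delta,1)$, the errors follow one fixed centered Bernoulli shift for $i\le\lfloor n\tau\rfloor$ and another for $i>\lfloor n\tau\rfloor$. Both satisfy $\|\varepsilon_0-\varepsilon_{0,\ell}\|_4\le C(1+\ell)^{-\nu}$ with $\nu>1/2$, and their covariance operators $c_1$ and $c_2$ differ.
\end{assumption}

\begin{theorem}\label{thm-cons}
If Assumption~\ref{alt-as} holds, $d\to\infty$ and $d\le n$, then $\PP(I_n>q_d)\to1$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

The invariance principle for partial sample eigenvalues was shown to hold, after a drift correction, for a polynomially growing number of eigenvalues, and the optimal exponent was found for the standard families of spectra. Three limitations remain. Theorems~\ref{thm-joint} and~\ref{thm-opt} leave a gap of order $n^{o(1)}$. The value $\kappa_0(p,\nu)$ is not claimed to be optimal for finite $p$ and $\nu$. For growing $d$, Assumption~\ref{edep} involves linear combinations of scores, whereas below the relative rank barrier Jirak and Wahl (2023) need moments of single scores only. The finite-sample behavior of the test has not been studied.

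\appendix

\section{Proof of Theorem \ref{thm-joint} and Corollary \ref{cor}}\label{proofs}

The proof consists of eight lemmas. The first replaces the data with a bounded, finitely dependent sequence, and the second approximates an eigenvalue by a polynomial. The next four show that the nonlinear part of this polynomial is essentially deterministic and identify its mean. The last two couple the linear part with a Brownian motion. Throughout, $n$ is large, and $C$ and $\gamma$ are positive constants that may change from line to line but do not depend on $n$ or $j$.

Put $b=(2+4\kappa)/p$. Since $\kappa<\kappa_0(p,\nu)$, there is $a>3\kappa/(2\nu-1)$ with $\kappa+3a+2b<1$. Set
\[
\ell=\lceil n^a\rceil,\qquad B=n^{b/2},\qquad \rho_n=n^{(\kappa+a-1)/2}\log n .
\]
Noting that $B^{2-p/2}=n^{b-1/2-\kappa}$, a comparison of exponents gives
\begin{equation}\label{par}
\begin{gathered}
\ell^{1/2-\nu}+\ell^{1/2}B^{2-p/2}\le Cn^{-3\kappa/2-\gamma},\qquad \ell\rho_n\le Cn^{-b-\gamma},\qquad \rho_n\le Cn^{-(1-\kappa)/3-\gamma},\\
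\ell B^2n^{\kappa-1}\log n\le C\rho_n,\qquad \ell B^2\le Cn^{1/2-\gamma}.
\end{gathered}
\end{equation}
Also, $d\le r_d\le Cn^\kappa$ and $w_j^2\le Cn^\kappa$.

Let $\mathcal F_i=\sigma(\epsilon_i,\epsilon_{i-1},\ldots)$ and $P_i=\E[\,\cdot\,|\mathcal F_i]-\E[\,\cdot\,|\mathcal F_{i-1}]$. For a centered Bernoulli shift $(\zeta_i)$ in a Hilbert space, define $\HH(\zeta)=\sum_{k\ge0}\|P_{-k}\zeta_0\|_2$; see Wu (2005). Then
\begin{equation}\label{hannan}
\begin{gathered}
\Big\|\max_{m\le n}\Big\|\sum_{i=1}^m\zeta_i\Big\|\Big\|_2\le2\sqrt n\,\HH(\zeta),\qquad
\sum_{i}|\E[\langle\zeta_0,\zeta_i'\rangle]|\le\HH(\zeta)\HH(\zeta'),\\
\HH(\zeta)\le\sum_{k\ge0}2^{k/2}\|\E[\zeta_0|\mathcal F_{1-2^k}]\|_2 .
\end{gathered}
\end{equation}
These follow from $\zeta_i=\sum_{k\ge0}P_{i-k}\zeta_i$ by, respectively, Doob's inequality, orthogonality, and the Cauchy--Schwarz inequality on dyadic blocks. The second bound remains true if absolute values are taken coordinatewise in an orthonormal basis.

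Fix $j\le d$ and abbreviate $A=A_j$, $w=w_j$, $r=r_j$ and $e=\varphi_j$. To handle the sample mean, adjoin a unit vector $f$ and work in $H^+=H\oplus\R f$. Define
\[
y_i=f+A\varepsilon_i,\qquad y_i'=\E[A\varepsilon_i|\epsilon_i,\ldots,\epsilon_{i-\ell+1}],\qquad z_i=f+y_i'\mathbf 1_{E_i},
\]
where $E_i=\{\|y_i'\|\le B\sqrt r,\ |\langle y_i',e\rangle|\le B\}$. Assumption~\ref{edep}(b) at lag zero and Jensen's inequality give, for deterministic $v\in H^+$,
\begin{equation}\label{mom}
\|z_i\|\le2B\sqrt r,\qquad \|z_i\|_p\le C\sqrt r,\qquad \|\langle z_i,v\rangle\|_p\le C\sqrt w\|v\|,\qquad \|\langle z_i,e\rangle\|_p\le C .
\end{equation}
The three moment bounds also hold for $y_i$ and $y_i'$. Let $\Omega=\E[z_0\otimes z_0]$ and
\[
\xi_i=y_i\otimes y_i-\E[y_0\otimes y_0],\qquad \xi_i^\circ=z_i\otimes z_i-\Omega,\qquad
\bar T_m=\frac1m\sum_{i=1}^m\xi_i,\qquad \bar T_m^\circ=\frac1m\sum_{i=1}^m\xi_i^\circ .
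\]

\begin{lemma}\label{lem-app}
With operators measured in the Hilbert--Schmidt norm, $\HH(\xi)\le Cr$, $\HH(\xi e)\le C\sqrt r$ and $\HH(\langle e,\xi e\rangle)\le C$. The same bounds hold for $\xi-\xi^\circ$ with an additional factor $n^{-3\kappa/2-\gamma}$.
\end{lemma}

\begin{proof}
Since $\varepsilon_{0,k}$ is independent of $\mathcal F_{-k}$, Assumption~\ref{edep} and the Cauchy--Schwarz inequality give $\|\E[\xi_0|\mathcal F_{-k}]\|_2\le Cr(1+k)^{-\nu}$. Hence $\HH(\xi)\le Cr$ by \eqref{hannan}. Next, $y_0'=\E[A\varepsilon_{0,\ell}|\mathcal F_0]$, so that $\|A\varepsilon_0-y_0'\|_p\le C\sqrt r\ell^{-\nu}$. Also $\PP(E_0^c)\le CB^{-p}$. By H\"older's inequality,
\[
\|\xi_0-\xi_0^\circ\|_2\le Cr\big(\ell^{-\nu}+\PP(E_0^c)^{1/2-2/p}\big)\le Cr\big(\ell^{-\nu}+B^{2-p/2}\big).
\]
Use this bound for the terms with $2^k\le\ell$ in the last inequality of \eqref{hannan}. In the other terms the conditional expectation of $\xi_0^\circ$ vanishes. Thus $\HH(\xi-\xi^\circ)\le Cr\sqrt\ell(\ell^{-\nu}+B^{2-p/2})$, and \eqref{par} applies. The remaining bounds follow in the same way, as each pairing with $e$ replaces one factor $\sqrt r$ with a constant.
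\end{proof}

Let $U$ be the operator on $H^+$ that multiplies $e$ and $f$ by $\sqrt w$ and fixes their orthogonal complement. For self-adjoint $T$, put $[T]=\|UTU\|$. If $u,u'\in\{e,f\}$, then
\begin{equation}\label{bracket}
\max\big\{\|T\|,\ \sqrt w\|Tu\|,\ w|\langle u,Tu'\rangle|\big\}\le[T]\le w\|T\| .
\end{equation}
A \emph{chain} of length $k\ge1$ in self-adjoint operators $T_1,\ldots,T_k$ is an expression
\[
F=\langle u,T_1D_2T_2\cdots D_kT_ku'\rangle,\qquad u,u'\in\{e,f\},
\]
with deterministic operators $D_h$ of norm at most one. By \eqref{bracket}, $w|F|\le\prod_h[T_h]$. A \emph{monomial} is a product $M=w^{-1}\prod_h(wF_h)$ formed from one or more chains, and its \emph{degree} is the sum of their lengths. Define $J$ by $J\varphi_k=\mathrm{sign}(\lambda_j-\lambda_k)\varphi_k$ for $k\ne j$ and $Je=Jf=0$. Let $V(T,T')$ be the compression to $H$ of
\[
T-Tf\otimes T'f-T'f\otimes Tf+T'f\otimes T'f .
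\]
Because $\bar T_mf=m^{-1}\sum_{i\le m}A\varepsilon_i$, one has the identity
\begin{equation}\label{ident}
\hat c_{m/n}=\frac mn\big(c+A^{-1}V(\bar T_m,\bar T_n)A^{-1}\big).
\end{equation}
The next lemma is a version of the expansion of Wahl (2019), in the form needed here.

\begin{lemma}\label{lem-pert}
For compact self-adjoint $T,T'$ with $\rho=\max\{[T],[T']\}\le1/40$, write the $j$th largest eigenvalue of $c+A^{-1}V(T,T')A^{-1}$ as $\lambda_j(1+s(T,T'))$. On this set of pairs, $s$ is Lipschitz in the operator norm with an absolute constant, and
\[
|s(T,T')-\langle e,Te\rangle-R(T,T')|\le C\rho^{K+1},
\]
where
\[
R(T,T')=\langle Te,JTe\rangle-2\langle e,Tf\rangle\langle e,T'f\rangle+\langle e,T'f\rangle^2+R_3(T,T').
\]
Here $R_3$ is a linear combination of at most $C$ monomials in $T$ and $T'$, of degrees between $3$ and $K$, with deterministic coefficients bounded by $C$.
\end{lemma}

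\begin{proof}
Put $V=V(T,T')$, $\tilde c=c+A^{-1}VA^{-1}$ and $\sigma=[V]\le\rho+3\rho^2\le1/20$. The operator $D=\lambda_jA^2$ satisfies $De=e$ and $\|D\|\le2w$, and
\[
A\big(\lambda_j(1+s)-\tilde c\big)A=J+sD-V .
\]
Let $Q$ project $H$ onto the orthogonal complement of $e$, and let $|s|\le1/(10w)$. Then $\|sD-V\|\le1/4$. The operator $L_s=J+Q(sD-V)Q$ on $QH$ therefore satisfies $\|L_s^{-1}\|\le4/3$. It is negative definite on the span of $\varphi_1,\ldots,\varphi_{j-1}$ and positive definite on the closed span of the $\varphi_k$ with $k>j$. By the Schur factorization, $J+sD-V$ is congruent to $(s-\Psi(s))\oplus L_s$, where
\[
\Psi(s)=\langle e,Ve\rangle+\langle QVe,L_s^{-1}QVe\rangle .
\]
By \eqref{bracket}, $|\Psi(s)|\le2\sigma/w\le1/(10w)$ and $|\Psi'(s)|\le4\sigma^2$. So $\Psi$ has a unique fixed point $s^*$. The operator $\lambda_j(1+s^*)-\tilde c$ is singular and has exactly $j-1$ negative eigenvalues, whence $s^*=s(T,T')$. The resolvent identity shows that $\Psi(s)$ is Lipschitz in $V$, uniformly in $s$, and $V$ is Lipschitz in $(T,T')$. Since $\Psi$ is a contraction with constant $1/100$, the first claim follows.

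For $|s|\le2\sigma/w$, the Neumann series gives
\[
\Psi(s)=\langle e,Ve\rangle+\sum_{k\ge0}\big\langle e,VJ\{(V-sD)J\}^kVe\big\rangle,
\]
and the $k$th term is at most $w^{-1}\sigma^2(5\sigma)^k$ in absolute value. Let $\Psi_K$ retain the terms with $k<K$. It maps $[-2\sigma/w,2\sigma/w]$ into itself. The iterates $s_0=0$, $s_{i+1}=\Psi_K(s_i)$ satisfy $|s_{i+1}-s^*|\le4\sigma^2|s_i-s^*|+C\sigma^{K+2}$, so that $|s_K-s^*|\le C\rho^{K+1}$.

Write $s_iD=(2ws_i)\,D/(2w)$. By induction, $s_K$ equals $\langle e,Ve\rangle+\langle e,VJVe\rangle$ plus a bounded number of monomials in $V$ of degree at least three, with bounded coefficients. Now insert the definition of $V$. Each rank-one term splits a chain into a product of two chains, and $wFF'=w^{-1}(wF)(wF')$ with $w\ge1$. Hence one obtains monomials in $T$ and $T'$ with bounded coefficients. Those of degree one and two are the ones displayed in the lemma, and those of degree above $K$ are $O(\rho^{K+1})$.
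\end{proof}

For a deterministic set $I\subset\{1,\ldots,n\}$, let $T_I=n^{-1}\sum_{i\in I}\xi_i^\circ$. The following three lemmas are uniform in the index sets involved.

\begin{lemma}\label{lem-norm}
For every fixed $q<\infty$, $\|[T_I]\|_q\le C\rho_n$. Moreover, for $u,u'\in\{e,f\}$,
\[
\|T_Iu\|_{p/2}\le C\sqrt{\ell r/n}\qquad\mbox{and}\qquad\|\langle u,T_Iu'\rangle\|_{p/2}\le C\sqrt{\ell/n}.
\]
\end{lemma}

\begin{proof}
Split $I$ into its residue classes modulo $\ell$. Each class contributes at most $2n/\ell$ independent terms. The last two bounds follow from \eqref{mom} and the Marcinkiewicz--Zygmund inequality in Hilbert space.

For the first, use the Bernstein inequality of Minsker (2017) in the form of Tropp (2015, Theorem 7.7.1). Let $Y_i$ be independent, centered and self-adjoint, with $\|Y_i\|\le L$ and $\|\sum\E[Y_i^2]\|\le v$. Then, for $t\ge\sqrt v+L/3$,
\[
\PP\Big(\Big\|\sum Y_i\Big\|>t\Big)\le8\Big(1+\frac1v\sum\E[\|Y_i\|_{\rm HS}^2]\Big)\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
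\]
This extends from matrices to Hilbert--Schmidt operators by finite-dimensional compression. Apply it to $Y_i=U\xi_i^\circ U$ within one class. Since $w\le r$, the vector $Uz_i$ satisfies the first three bounds in \eqref{mom} up to constants. Hence $\E[\|Uz_i\|^2\langle Uz_i,h\rangle^2]\le Cwr$ for unit vectors $h$. One may therefore take $L=CB^2r$ and $v=Cwrn/\ell$, and the factor before the exponential is at most $Cr$. Integrating the tail and summing over the classes yields
\[
\|[T_I]\|_q\le C\big(\sqrt{\ell wr/n}+\ell B^2r/n\big)\log n\le C\rho_n .\qedhere
\]
\end{proof}

A \emph{word} of length $k\ge1$ is a random vector $v=D_1T_{I_1}\cdots D_kT_{I_k}u$, with $u\in\{e,f\}$ and deterministic $D_h$ of norm at most one. For any vector $v$, put $|v|_i=|\langle z_i,v\rangle|+\|\Omega^{1/2}v\|$. By \eqref{mom}, $\|\Omega\|\le Cw$ and
\begin{equation}\label{semi}
|\langle v,\xi_i^\circ v'\rangle|\le|v|_i|v'|_i,\qquad\|\xi_i^\circ v\|\le CB\sqrt r\,|v|_i,\qquad\big\||e|_i\big\|_p+\big\||f|_i\big\|_p\le C .
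\end{equation}
The key step is that a word is almost orthogonal to each single observation. The Cauchy--Schwarz inequality alone would lose a factor $\sqrt{r/w}$ here.

\begin{lemma}\label{lem-word}
For every word $v$ of length at most $K$, every $i$ and every fixed $q\in[1,p)$, $\big\||v|_i\big\|_q\le C\rho_n$.
\end{lemma}

\begin{proof}
By \eqref{bracket} and Lemma~\ref{lem-norm}, $\sqrt w\|v\|_{q'}\le C\rho_n$ for every fixed $q'<\infty$. This bounds $\|\Omega^{1/2}v\|$. For $\langle z_i,v\rangle$, use induction on the length $k$. Let $T_{I_h}'$ and $v'$ arise by deleting all indices $i'$ with $|i'-i|<\ell$. Then $v'$ is a word independent of $z_i$, and conditioning on it gives
\[
\|\langle z_i,v'\rangle\|_p\le C\sqrt w\|v'\|_p\le C\rho_n .
\]
Furthermore,
\[
v-v'=\sum_{h=1}^kD_1T_{I_1}'\cdots D_{h-1}T_{I_{h-1}}'D_h(T_{I_h}-T_{I_h}')v_h,
\]
where $v_k=u$, and $v_h=D_{h+1}T_{I_{h+1}}\cdots D_kT_{I_k}u$ is a shorter word for $h<k$. Choose $q'\in(q,p)$. By \eqref{semi} and, if $h<k$, the induction hypothesis,
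\[
\|(T_{I_h}-T_{I_h}')v_h\|_{q'}\le\frac{CB\sqrt r}{n}\sum_{|i'-i|<\ell}\big\||v_h|_{i'}\big\|_{q'}\le\frac{C\ell B\sqrt r}{n}.
\]
The norms $\|T_{I_h}'\|$ have bounded moments of all orders, and $\|z_i\|\le2B\sqrt r$. H\"older's inequality and \eqref{par} now give $\|\langle z_i,v-v'\rangle\|_q\le C\ell B^2r/n\le C\rho_n$.
\end{proof}

\begin{lemma}\label{lem-conc}
Let $M$ be a monomial of degree between $2$ and $K$ in operators of the form $T_I$, and fix $q\in[2,p/2)$. If $M'$ arises by deleting a given set of at most $K\ell$ indices from all index sets, then $\|M-M'\|_q\le C\ell\rho_n/n$. Consequently,
\[
\|M-\E[M]\|_q\le C\ell\rho_n/\sqrt n .
\]
\end{lemma}

\begin{proof}
Choose $q'\in(q,p/2)$ and let $F$ be a chain of length $k$. By telescoping, $F-F'$ is a sum of at most $kK\ell$ terms $n^{-1}\langle v,\xi_i^\circ v'\rangle$. Each of $v$ and $v'$ is a word or one of $e$ and $f$, and at least one of them is a word if $k\ge2$. By \eqref{semi} and Lemma~\ref{lem-word} with exponent $2q'$,
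\[
\|F-F'\|_{q'}\le C\ell/n\quad\mbox{if }k=1,\qquad\|F-F'\|_{q'}\le C\ell\rho_n/n\quad\mbox{if }k\ge2.
\]
This proves the first claim if $M$ is a single chain. Otherwise, each term of
\[
M-M'=\sum_h(F_h-F_h')\prod_{h'<h}(wF_{h'}')\prod_{h'>h}(wF_{h'})
\]
contains at least one factor $wF_{h'}$ or $wF_{h'}'$. These factors are $O(\rho_n)$ in every fixed moment by Lemma~\ref{lem-norm}, and H\"older's inequality applies.

Finally, $M-\E[M]=\sum_{t=2-\ell}^nP_tM$. Deleting the indices $t,\ldots,t+\ell-1$ produces a variable $M'$ that does not involve $\epsilon_t$. Therefore $\|P_tM\|_q=\|P_t(M-M')\|_q\le C\ell\rho_n/n$, and Burkholder's inequality gives the second claim.
\end{proof}

Write $R_m=R(\bar T_m^\circ,\bar T_n^\circ)$ for $\delta n/2\le m\le n$. Since $\bar T_m^\circ=(n/m)T_{\{1,\ldots,m\}}$, it is a bounded linear combination of monomials to which Lemma~\ref{lem-conc} applies.

\begin{lemma}\label{lem-mean}
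There is $\psi_j\in\mathcal P_K$ that satisfies \eqref{drift}, has derivative bounded by $C$ on $[\delta/2,1]$, and obeys
\[
\Big|\frac mn\E[R_m]-\psi_j\Big(\frac mn\Big)\Big|\le\frac{C\ell}{n},\qquad\delta n/2\le m\le n .
\]
\end{lemma}

\begin{proof}
Let $S_m=\sum_{i\le m}\xi_i^\circ$ and first take $\delta n/2\le m\le m^*=n-K\ell$. Consider a joint cumulant of at most $K$ linear functionals, each evaluated at $S_m$ or at $S_n$. It is a sum of cumulants over tuples of time indices. These are invariant under translation, and they vanish unless the tuple has diameter less than $K\ell$. Fix such a tuple with smallest entry zero. If $S_m$ occurs, the tuple has $m-t$ admissible translates, where $t$ is its largest entry belonging to $S_m$. The constraint from $S_n$ is inactive because $m\le m^*$. If $S_m$ does not occur, the count does not depend on $m$. So each joint cumulant is affine in $m$, and constant unless it involves $S_m$.

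By the moment--cumulant formula, a product of at most $K$ functionals, $k$ of which are evaluated at $S_m$, has an expectation that is a polynomial in $m$ of degree at most $k$. The same is true of bounded multilinear forms, by finite-dimensional approximation of the bounded variables $\xi_i^\circ$. A monomial with $k$ factors $\bar T_m^\circ$ is such a form divided by $m^k$. Hence $\E[R_m]$ is a polynomial in $n/m$ of degree at most $K$. Equivalently, $(m/n)\E[R_m]=\psi_j(m/n)$ for some $\psi_j\in\mathcal P_K$ and all $m\le m^*$ under consideration.

Next, $\psi_j$ is estimated at these points. A monomial of degree at least three either contains a chain of length at least two, or consists of at least three chains of length one. Let $\rho=\max\{[\bar T_m^\circ],[\bar T_n^\circ]\}$. In both cases the monomial is bounded by
\[
\rho^{\mathrm{degree}-2}\max\big\{\|Tu\|^2,\ w\langle u,Tu'\rangle^2\colon u,u'\in\{e,f\},\ T\in\{\bar T_m^\circ,\bar T_n^\circ\}\big\}.
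\]
As $p/4>1$, Lemma~\ref{lem-norm} and H\"older's inequality give $|\E[R_3]|\le C\ell\rho_nr/n$. The two quadratic terms involving $f$ have expectation $O(\ell/n)$. The coordinates of $\xi_ie$ along $\varphi_k$, $k\ne j$, are $(\lambda_k/|\lambda_j-\lambda_k|)^{1/2}\eta_{i,j}\eta_{i,k}$. Thus $\beta_j=\sum_i\E[\langle\xi_0e,J\xi_ie\rangle]$. By \eqref{hannan} and Lemma~\ref{lem-app}, $|\beta_j|\le Cr$ and
\[
m\,\E[\langle\bar T_m^\circ e,J\bar T_m^\circ e\rangle]=\sum_{|i|<\ell}\Big(1-\frac{|i|}m\Big)\E[\langle\xi_0^\circ e,J\xi_i^\circ e\rangle]=\beta_j+O(rn^{-\gamma}).
\]
With \eqref{par}, this proves the bound in \eqref{drift} at the points $m/n$ with $m\le m^*$. By Lagrange interpolation at $K+1$ well-separated points among them, the maximum over these points dominates a constant multiple of the $C^1[\delta/2,1]$ norm on $\mathcal P_K$. Applied to $\psi_j-\beta_j/n$, this gives \eqref{drift} and the bound on the derivative.

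For $m^*<m\le n$, the first claim of Lemma~\ref{lem-conc} and $|n/m-n/m^*|\le C\ell/n$ give $|\E[R_m]-\E[R_{m^*}]|\le C\ell/n$. The bound on $\psi_j'$ completes the proof.
\end{proof}

\begin{lemma}\label{lem-couple}
Let $V_1,\ldots,V_N$ be iid centered vectors in $[-1,1]^d$, with $N\ge\max\{d,3\}$. Then $S=N^{-1/2}\sum_kV_k$ can be coupled with $G\sim N(0,\Cov(V_1))$ so that, for an absolute constant $C$,
\[
\E[|S-G|_\infty]\le C(d/N)^{1/4}\log^2N .
\]
\end{lemma}

\begin{proof}
Every law on $\R^d$ is the image of the standard Gaussian law under the gradient of a convex function (McCann, 1995). So one may take $V_k=\nabla\chi(Z_1^k)$, with $\chi$ convex and $Z^1,\ldots,Z^N$ independent standard Brownian motions in $\R^d$. By It\^o's formula, $V_k=\int_0^1\Gamma_t^k\,dZ_t^k$, where $\Gamma_t^k$ is the Hessian of $x\mapsto\E[\chi(x+Z_{1-t}^1)]$ at $Z_t^k$. This matrix is positive semidefinite, and Gaussian integration by parts gives
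\[
\Gamma_t^k=(1-t)^{-1}\E\big[(Z_1^k-Z_t^k)V_k^\top\,\big|\,Z_t^k\big].
\]
Let $\mathbf e$ be a coordinate vector. It follows that
\begin{equation}\label{gam}
\|\Gamma_t^k\mathbf e\|^2\le\frac1{1-t},\qquad\E[\tr\,\Gamma_t^k]=\E[\langle Z_1^k,V_k\rangle]\le d,\qquad\E[\|\Gamma_t^k\mathbf e\|^2]\le\frac d{\sqrt{1-t}},
\end{equation}
where the last bound uses $\|\Gamma_t^k\mathbf e\|\le\tr\,\Gamma_t^k$.

Put $\Lambda_t=\E[(\Gamma_t^1)^2]$, so that $\int_0^1\Lambda_t\,dt=\Cov(V_1)$. Work on the range of $\Lambda_t$, which almost surely contains the range of each $\Gamma_t^k$. There the matrices $Y_k=\Lambda_t^{-1/2}(\Gamma_t^k)^2\Lambda_t^{-1/2}$ have mean $I$. Let $\bar Y$ be their average, and choose measurably a polar decomposition
\[
N^{-1/2}\Lambda_t^{-1/2}(\Gamma_t^1,\ldots,\Gamma_t^N)=\bar Y^{1/2}O_t,\qquad O_tO_t^\top=I .
\]
With $\mathbf Z$ the stacked Brownian motions, set $G=\int_0^1\Lambda_t^{1/2}O_t\,d\mathbf Z_t$. This integral has deterministic quadratic covariation, so $G\sim N(0,\Cov(V_1))$. The variable $\langle\mathbf e,S-G\rangle$ is the terminal value of a continuous martingale whose quadratic variation has density
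\[
Q_t=\|(\bar Y^{1/2}-I)v\|^2,\qquad v=\Lambda_t^{1/2}\mathbf e .
\]

Let $\theta=\sqrt{d/N}$, and let $\tilde Y$ be the average of $\tilde Y_k=Y_k\mathbf 1\{\tr\,Y_k\le N\theta\}$. A term is discarded with probability at most $d/(N\theta)=\theta$. By \eqref{gam}, $\langle v,Y_kv\rangle\le(1-t)^{-1}$, and hence $\|\tilde Y_kv\|^2\le N\theta/(1-t)$. Operator monotonicity of the square root and $|\sqrt y-1|\le|y-1|$ yield
\begin{align*}
Q_t&\le\langle v,(\bar Y-\tilde Y)v\rangle+\|(\tilde Y^{1/2}-I)v\|^2\\
&\le\langle v,(\bar Y-\tilde Y)v\rangle+2\|(I-\E[\tilde Y])v\|^2+2\|(\tilde Y-\E[\tilde Y])v\|^2 .
\end{align*}
The first term is at most $(1-t)^{-1}$ times the fraction of discarded terms. The second is at most $2\theta/(1-t)$, since $0\preceq I-\E[\tilde Y]\preceq I$. A sum of $N$ independent centered vectors of norm at most $L$ exceeds $y$ in norm with probability at most $2\exp(-y^2/(2NL^2))$ (Pinelis, 1994). Applying this to the first and third terms gives $\|Q_t\|_q\le Cq\theta/(1-t)$ for all $q\ge1$.

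Take $q=\log N$ and $t_0=1-N^{-8}$. The constant in the Burkholder--Davis--Gundy inequality in $L^{2q}$ is $O(q)$. So the martingale at time $t_0$ has $L^{2q}$ norm at most $C\sqrt\theta\log^2N$. Maximizing over the $d\le N$ coordinates costs a constant factor. By \eqref{gam}, the parts of $S$ and $G$ coming from $[t_0,1]$ have expected squared Euclidean norm at most $2d^2N^{-4}\le 2N^{-2}$, which is negligible.
\end{proof}

Let $\theta_{i,j}^\circ$ be the variable $\langle e,\xi_i^\circ e\rangle$ constructed for the index $j$. It approximates $\theta_{i,j}=\langle e,\xi_ie\rangle=\eta_{i,j}^2-1$. Collect these variables in vectors $\Theta_i^\circ,\Theta_i\in\R^d$. By \eqref{hannan} and Lemma~\ref{lem-app}, the series defining $\Sigma_d$ converge absolutely and are bounded by $C$.

\begin{lemma}\label{lem-bm}
There is a Brownian motion $\mathbf W$ with covariance matrix $\Sigma_d$ such that
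\[
\sup_{0\le x\le1}\Big|n^{-1/2}\sum_{i=1}^{\lfloor nx\rfloor}\Theta_i^\circ-\mathbf W(x)\Big|_\infty=O_P(n^{-\gamma}).
\]
\end{lemma}

\begin{proof}
Divide the positive integers into consecutive cells of length $\ell$. The sum of $\theta_{i,j}^\circ$ over an interval within a cell is bounded by $\ell B^2$ and has variance at most $C\ell$. Suppose a set $I$ meets at most $h$ cells, each in an interval. Bernstein's inequality, applied to the even and the odd cells separately, gives
\begin{equation}\label{bern}
\PP\Big(\Big|\sum_{i\in I}\Theta_i^\circ\Big|_\infty>C\big(\sqrt{h\ell}+\ell B^2\big)\log n\Big)\le n^{-10}.
\end{equation}
Form big blocks of length $L=\ell\lceil\ell B^4\rceil$, separated by single cells. Let $V_k$ be the sum of $\Theta_i^\circ$ over the $k$th big block, divided by $\sqrt{L+\ell}$. These vectors are iid with $|V_k|_\infty\le n$. Let $V_k'$ be the centered version of $V_k\mathbf 1\{|V_k|_\infty\le C\log n\}$. By \eqref{bern}, each coordinate of $V_k-V_k'$ has $L^2$ norm at most $n^{-4}$, so replacing $V_k$ with $V_k'$ is harmless.

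Collect the big blocks in groups of $N=\lfloor n^{1-a/4}/(L+\ell)\rfloor$, and put $t=N(L+\ell)/n\asymp n^{-a/4}$. Since $\kappa+2a+2b-1<-a$, one has $d/N\le Cn^{-3a/4}$. Apply Lemma~\ref{lem-couple} to each group independently, and interpolate with Brownian bridges. This gives a Brownian motion $\mathbf W'$ with covariance matrix $\Cov(V_1')$. At the multiples of $t$ in $[0,1]$, its maximal distance from the normalized big block sums is
\[
O_P\big(t^{-1/2}(d/N)^{1/4}\log^3n\big)=O_P\big(n^{-a/16}\log^3n\big).
\]
By \eqref{bern} and Gaussian tail bounds, the separating cells and the oscillations of both processes between multiples of $t$ contribute
\[
O_P\big((\sqrt{\ell/L}+\sqrt t+\ell B^2/\sqrt n)\log n\big)=O_P(n^{-\gamma}).
\]

It remains to adjust the covariance matrix. For $h\ge1$, let $Y=(h(L+\ell))^{-1/2}\sum_{i\le h(L+\ell)}\Theta_i$ and $Y'=h^{-1/2}\sum_{k\le h}V_k'$. By \eqref{hannan}, Lemma~\ref{lem-app} and the independence of the separating cells, $\|Y_j-Y_j'\|_2\le Cn^{-\gamma}$ for all $j$ and $h$. Keep $n$ fixed and let $h\to\infty$ along a subsequence on which the covariance matrix of $(Y,Y')$ converges. The limit has diagonal blocks $\Sigma_d$ and $\Cov(V_1')$. Extend $\mathbf W'$ to a Brownian motion $(\mathbf W,\mathbf W')$ with this covariance matrix. Each $W_j-W_j'$ is a Brownian motion with variance at most $Cn^{-2\gamma}$. Hence $\sup_x|\mathbf W(x)-\mathbf W'(x)|_\infty=O_P(n^{-\gamma}\sqrt{\log n})$.
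\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-joint}]
All maxima are over $j\le d$ and $\delta n/2\le m\le n$. By \eqref{hannan} and Lemma~\ref{lem-app},
\[
\E\big[\max\|\bar T_m-\bar T_m^\circ\|^2\big]\le Cn^{-1-3\kappa-2\gamma}\sum_{j\le d}r_j^2\le Cn^{-1-2\gamma}.
\]
Lemma~\ref{lem-norm} with large $q$, Markov's inequality and \eqref{par} show that $\max[\bar T_m^\circ]\le n^{-(1-\kappa)/3}$ with probability tending to one. Since $w_j\le\sqrt n$, \eqref{bracket} then gives $\max[\bar T_m]=o_P(1)$. So Lemma~\ref{lem-pert} applies to both $(\bar T_m,\bar T_n)$ and $(\bar T_m^\circ,\bar T_n^\circ)$. Use \eqref{ident}, then the Lipschitz property, and then the expansion, noting that $(K+1)(1-\kappa)/3>1/2$. Uniformly in $j$ and $m$, this yields
\[
\frac{\hat\lambda_j(m/n)}{\lambda_j}=\frac mn+\frac1n\sum_{i=1}^m\theta_{i,j}^\circ+\frac mnR_m+O_P(n^{-1/2-\gamma}).
\]
The number $q=(1+\kappa)/b$ lies in $(2,p/2)$. By Lemma~\ref{lem-conc} and \eqref{par},
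\[
\big\|\max|R_m-\E[R_m]|\big\|_q\le C(nd)^{1/q}\ell\rho_nn^{-1/2}\le Cn^{b}\ell\rho_nn^{-1/2}\le Cn^{-1/2-\gamma}.
\]
Take $m=\lfloor nx\rfloor$. Lemma~\ref{lem-mean} replaces $(m/n)(1+\E[R_m])$ with $x+\psi_j(x)$ at a cost of $O(\ell/n)=O(n^{-1/2-\gamma})$, and it supplies \eqref{drift}. Lemma~\ref{lem-bm} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from \eqref{drift} and $|\beta_j|\le Cr_j$. For part (b), put $\nu_h=\|\varepsilon_0-\varepsilon_{0,h}\|_p$. Let $k\le h$, and build $\varepsilon_{0,k}$ and $\varepsilon_{0,h}$ from two independent copies of the innovations. Then $(\varepsilon_{0,h},\varepsilon_{0,k})$ has the law of $(\varepsilon_0,\varepsilon_{0,k})$, so that $\nu_h\le2\nu_k$. Summability therefore implies $\nu_h\le C/(1+h)$. The finitely many operators $A_j$ are bounded and the $r_j$ are fixed. Thus both assumptions hold, and $\sqrt n\psi_j=O(n^{-\gamma})$ by \eqref{drift}.
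\end{proof}

\section{Proof of Theorems \ref{thm-opt}, \ref{thm-level} and \ref{thm-cons}}\label{proofs2}

\begin{proof}[Proof of Theorem \ref{thm-opt}]
Write $\hat\lambda_k=\hat\lambda_k(1)$ and suppose that \eqref{fail} holds. Put $t_k=\sqrt n(\mu_k-\mu_{k+1})/\lambda_k$ and $Z_k=\lambda_{k+1}G_{k+1}/\lambda_k-G_k$. Since $\hat\lambda_k\ge\hat\lambda_{k+1}$,
\begin{equation}\label{order}
\PP(Z_k\le t_k+2\mbox{ for all }k<d)\to1 .
\end{equation}
In particular, $t_k\to\infty$ uniformly over those $k<d$ for which $\mathrm{Var}(Z_k)\ge2$.

\emph{Case (P).} Here $d^2\log d/n\to\infty$. Take Gaussian curves, so that the $G_k$ are iid $N(0,2)$ and all $t_k$ are eventually positive. The $Z_k$ with even $k$ are independent, and \eqref{order} forces the sum of $\PP(Z_k>t_k+2)$ over even $k<d$ to vanish. If $t_k\le\sqrt{\log d}$, this probability is at least $d^{-1/2}$ for large $d$. Hence $t_k>\sqrt{\log d}$ for all but $o(\sqrt d)$ of the even $k$. With $h=\lfloor d/4\rfloor$, summation gives
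\[
(\mu_{2h}-\mu_d)/\lambda_d\ge C^{-1}d\sqrt{\log d/n}\to\infty .
\]
By \eqref{fail}, $\hat\lambda_{2h}/\lambda_d\to\infty$ in probability. On the other hand, Ky Fan's maximum principle gives $h\hat\lambda_{2h}\le\sum_{k>h}\hat\lambda_k\le\sum_{k>h}\langle\varphi_k,\hat c_1\varphi_k\rangle$. Thus $\E[\hat\lambda_{2h}]\le h^{-1}\sum_{k>h}\lambda_k\le C\lambda_d$, a contradiction.

\emph{Case (E) with $\omega=1$.} Take Gaussian curves. Eventually $d>n$, so that $\hat\lambda_d=0$, whereas $G_d\sim N(0,2)$.

\emph{Case (E) with $\omega<1$.} Let $j=\min\{d,\lfloor(n\log n)^{1/(2-\omega)}\rfloor\}$. Then $j^{2-\omega}/n\to\infty$, $j/\sqrt n\to\infty$ and $j=o(n)$. Let $I_i$ be Bernoulli variables with a success probability $\vartheta\le1/2$ to be fixed below, and let $\zeta_{i,k}$ be standard normal, all independent. Define the scores by
\[
\eta_{i,j}=\frac{(1-I_i)\zeta_{i,j}}{\sqrt{1-\vartheta}},\qquad\eta_{i,k}=\frac{I_i\zeta_{i,k}}{\sqrt\vartheta}\quad(k\ne j).
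\]
They are orthonormal, and conditioning on $I_i$ verifies \eqref{equiv}. The $G_k$ with $k<j$ have variance $3/\vartheta-1$ and covariances $1/\vartheta-1$. Hence $\mathrm{Var}(Z_k)\ge2$ for $k\le j-2$, and $\min_{k\le j-2}t_k\to\infty$. Let $\eta_k\in\R^n$ be the vector of $k$th scores, $\Gamma=n^{-1}\sum_k\lambda_k\eta_k\eta_k^\top$, and $P$ the centering projection of $\R^n$. Then $\hat\lambda_1,\ldots,\hat\lambda_n$ are the eigenvalues of $P\Gamma P$.

First, some sample eigenvalue stays near $\lambda_j$. Let $\mathbf 1_0$ be the indicator vector of the $n_0$ indices with $I_i=0$, let $\bar\eta$ be the mean of $\eta_j$ over them, and put $v=\eta_j-\bar\eta\mathbf 1_0$. Then $Pv=v$, and $v$ is orthogonal to $\eta_k$ for $k\ne j$. With $\lambda^*=\lambda_j\|v\|^2/n$, it follows that $P\Gamma Pv=\lambda^*v+\lambda^*\bar\eta P\mathbf 1_0$. So there is an eigenvalue within $\lambda^*\sqrt{n_0}|\bar\eta|/\|v\|$ of $\lambda^*$. The variables $\sqrt n(\|v\|^2/n-1)$ and $\sqrt{n_0}\bar\eta$ are asymptotically centered normal, with variances at most $5$ and $2$. Hence there is a constant $C_1$, free of $\vartheta$, such that the interval
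\[
\mathcal I=\big[\lambda_j(1-C_1/\sqrt n),\ \lambda_j(1+C_1/\sqrt n)\big]
\]
contains a sample eigenvalue with probability at least $3/4$ for large $n$.

Second, that eigenvalue has index less than $j$. By the min--max principle, $\hat\lambda_j$ is at most the $j$th eigenvalue of $\Gamma$. This in turn is at most the largest eigenvalue of the compression of $\Gamma$ to the orthogonal complement of $\eta_1,\ldots,\eta_{j-2},\eta_j$. Condition on these vectors and on the $I_i$. Multiplied by $n\vartheta$, the latter eigenvalue is distributed as the largest eigenvalue of $\sum_{i\le N}X_i'\otimes X_i'$. Here $N=\sum_iI_i-j+2$, and the $X_i'$ are iid centered Gaussian with spectrum $\lambda_{j-1},\lambda_{j+1},\lambda_{j+2},\ldots$. By \eqref{sumE}, this spectrum has $w_1\le r_1=O(j^{1-\omega}\log j)=O(n^{1/2-\gamma})$. Corollary~\ref{cor}(a), applied with $d=1$ and sample size $N+1$, shows that the largest eigenvalue is $\lambda_{j-1}(N+O_P(\sqrt n))$. Therefore
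\[
\frac{\hat\lambda_j}{\lambda_j}\le\big(1+O(j^{\omega-1})\big)\Big(1-\frac j{\vartheta n}+O_P(n^{-1/2})\Big).
\]
Both $j^{\omega-1}$ and $n^{-1/2}$ are $o(j/n)$, so $\hat\lambda_j$ lies below $\mathcal I$ with probability tending to one.

Finally, the constants $\mu_1,\ldots,\mu_{j-1}$ are decreasing for large $n$. Let $k^*$ be the number of them that exceed $\lambda_j$. By \eqref{fail} and $\min_{k\le j-2}t_k\to\infty$, with probability tending to one $\hat\lambda_{k^*-1}$ lies above $\mathcal I$ and $\hat\lambda_{k^*+2}$ lies below it, whenever these indices are in $\{1,\ldots,j-1\}$. So only the indices $k^*$ and $k^*+1$ can account for the eigenvalue in $\mathcal I$. For $k<j$, the event $\hat\lambda_k\in\mathcal I$ confines $G_k$ to a deterministic interval of length $2C_1+2$, up to an event of vanishing probability. The density of $G_k$ is at most $\sqrt\vartheta$. Hence $3/4\le2(2C_1+2)\sqrt\vartheta$, which is false for small $\vartheta$.
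\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-level}]
The projection $\Pi$ is bounded from the supremum norm to the $C^1$ norm on $[\delta,1]$. By Theorem~\ref{thm-joint}, uniformly in $j$ and $x$,
\[
\sqrt n\,\hat\pi_j/\lambda_j=W_j-\Pi W_j+O_P(n^{-\gamma}),
\]
and $\max_j\sup_x|W_j(x)|=O_P(\sqrt{\log n})$. Put $\sigma_j^2=\Sigma_d(j,j)$, and consider the Euclidean norm of the vector of $h$ increments of each term on the right. For $\Pi W_j$ and for the error it is $O_P(\sqrt{\log n/h})$. For $W_j$ it is $\sigma_j\sqrt{1-\delta}+O_P(\sqrt{\log n/h})$, by chi-square concentration. These bounds are uniform in $j$. Therefore $\sqrt n\,\hat s_j/\lambda_j=\sigma_j+O_P(\log^{-3/2}n)$ and
\[
I_n=\max_{j\le d}Y_j+O_P(1/\log n),\qquad Y_j=\sup_{\delta\le x\le1}|(W_j-\Pi W_j)(x)|/\sigma_j .
\]
Each $Y_j$ has distribution function $F$. Closed symmetric convex sets are nonnegatively correlated under a centered Gaussian measure (Royen, 2014). Hence $\PP(\max_jY_j\le t)\ge F(t)^d$, with equality if $\Sigma_d$ is diagonal.

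It remains to show that $F(q_d\pm\log^{-3/4}n)^d\to1-\alpha$. Let $\Phi$ be the standard normal distribution function. Since $F$ is the distribution function of a nonzero continuous seminorm of a centered Gaussian element, $\Phi^{-1}\circ F$ is finite and concave on $(0,\infty)$ (Ehrhard, 1983). Being increasing, it is Lipschitz on $[q_1/2,\infty)$, and $q_d\ge q_1>0$. Moreover, $\Phi^{-1}(F(q_d))=O(\sqrt{\log n})$. A shift of this value by $O(\log^{-3/4}n)$ changes $1-\Phi$ by a factor $1+o(1)$. Thus $1-F(q_d\pm\log^{-3/4}n)=(1+o(1))(1-F(q_d))$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cons}]
Let $c(x)=\min\{x,\tau\}c_1+(x-\tau)_+c_2$, with ordered eigenvalues $L_j(x)$. Applying \eqref{hannan} to both regimes gives $\sup_x\|\hat c_x-c(x)\|=O_P(n^{-1/2})$. By Weyl's inequality, each $L_j$ is Lipschitz and $\sup_x|\hat\lambda_j(x)-L_j(x)|=O_P(n^{-1/2})$.

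Suppose that $L_j\in\mathcal P_K$ for all $j$. The ratio $L_j(x)/x$ is constant on $[\delta,\tau]$, and by analyticity it is then constant on $[\delta,1]$. Consequently, $\|(1-s)c_1+sc_2\|_{\rm HS}^2$ is constant for $0\le s\le1-\tau$. This quadratic has leading coefficient $\|c_1-c_2\|_{\rm HS}^2>0$, a contradiction.

So $L_j\ne\Pi L_j$ for some fixed $j$, and eventually $j\le d$. For this index, $\sup_x|\hat\pi_j(x)|$ converges in probability to a positive constant. Since $L_j-\Pi L_j$ is Lipschitz, $\hat s_j=O_P(h^{-1/2}+\sqrt{h/n})=O_P(\log^{-2}n)$. Gaussian concentration gives $q_d=O(\sqrt{\log n})$, and the theorem follows.
\end{proof}

\end{document}
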